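# The size of implicational axioms and the sub-formula property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statman, and later Haeusler, reduced propositional logics to purely implicational minimal logic ($\mathbf M_\to$) by treating compound formulas as letters and adding implicational axioms. We determine how small such axioms can be. We allow any number of fresh letters, and require that the axioms be correct for every implicational combination of the formulas treated as letters. For a logic with the usual implication rules, general introduction and elimination rules, and the sub-formula property, the least size is $\Theta(n^2)$ if the elimination rules of some operator force a case distinction, and $O(n)$ otherwise. In particular, Statman's quadratic axioms for Intuitionistic Logic are optimal up to a constant factor. If the axioms need only be correct for the one formula being translated, size $O(n\log n)$ suffices for all these logics. Under the first requirement, we also prove that the least size is $O(n)$ for finitely many-valued logics that include $\mathbf M_\to$, is $\Theta(n^2\log n)$ for implicational Gödel–Dummett logic, and is at least $2^{\Omega(n)}$ for the intuitionistic modal logic IK. No complexity-theoretic assumption is used.

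## 1 Introduction

Statman [13] reduced Intuitionistic Propositional Logic to $\mathbf M_\to$ by naming each sub-formula with a letter and adding axioms that imitate the Natural Deduction rules. Haeusler [4] extended the method to logics that have the sub-formula property and whose rules follow the general schemata of Prawitz [10]. He concluded that these logics are in PSPACE. His translation has size $O(n^3)$, which becomes $O(n^2)$ when sub-formulas are named as in [13]. The quadratic term arises because an elimination rule receives one axiom for each pair of a major premise and a conclusion. For disjunction, these axioms are

$$p_{A\lor B}\to(A\to\chi)\to(B\to\chi)\to\chi .$$

One might hope to use fresh letters to share work among the pairs. We show that this is impossible, as long as the axioms depend only on the formulas that are treated as letters. We call such a set of axioms a *presentation*. Theorem 1 divides the logics of [4] that have the usual implication rules into those with linear presentations and those that need quadratic ones. Theorem 2 shows that the restriction matters: a translation that inspects the whole formula achieves $O(n\log n)$.

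Haeusler also treats finitely many-valued logics, with a polynomial bound whose degree depends on the logic. He proposes, as further work, to extend the method to labelled systems such as those of Simpson [12]. We obtain linear presentations for the finitely many-valued logics that include $\mathbf M_\to$. We also show that Simpson's IK and IS4 have no presentations of polynomial size.

The closest later work is that of Jeřábek [6], who eliminates connectives while preserving proof lengths up to a polynomial. His lower bounds on size concern formulas in fragments of the language, rather than axioms with fresh letters. Schubert, Urzyczyn and Zdanowski [11] reduce Intuitionistic Logic to $\mathbf M_\to$ through automata, again with instructions for each pair of a goal and a disjunction. We know of no earlier superlinear lower bound for these translations, and of no published subquadratic translation.

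Our lower bound adapts the fooling-set method of communication complexity [7]. It also uses the familiar selection of maximal worlds in Kripke models [1], and an analogue of the closure of Horn theories under intersection of models [8]. The new point is that a letter can change its truth-value only once along a chain of worlds, so the costs of different conclusions add up. The proof of Theorem 2 combines known ingredients: proof search of linear depth, in the manner of Hudelmaier [5], and the encoding of quantified Boolean formulas of Statman and Švejdar [13, 14].

## 2 Bounding the implicational axioms of a logic $\mathcal L$

A logic $\mathcal L$ has the connective $\to$ and finitely many other connectives, called operators. Its theorems include the substitution instances of the theorems of $\mathbf M_\to$ and are closed under modus ponens. The length of a formula counts occurrences of letters and connectives. The size of a set of formulas is the sum of their lengths.

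We write $\vdash$ for derivability in $\mathbf M_\to$, which is sound and complete for finite Kripke models [1]. Implication associates to the right. For a finite set or list $\Gamma$ with members $\gamma_1,\dots,\gamma_r$, we write $\Gamma\to\delta$ for $\gamma_1\to\dots\to\gamma_r\to\delta$. Every implicational formula has the form $\Gamma\to q$ with $q$ a letter, called its *head*.

**Definition 1 (Prime formulas).** A formula of $\mathcal L$ is *prime* if it is not an implication. $\mathrm{Pr}(\alpha)$ is the set of prime sub-formulas of $\alpha$. For $P=\mathrm{Pr}(\alpha)$, a *$P$-formula* is a formula built from members of $P$ by $\to$ alone.

Inside $\mathbf M_\to$ we regard prime formulas as letters. This is the atomizing map of [4], which we leave implicit.

**Definition 2 (Presentations).** A *presentation of $\mathcal L$ over $P$* is a finite set $\Delta$ of implicational formulas, in the letters $P$ and any fresh letters, such that for every $P$-formula $\varphi$,

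$$\vdash_{\mathcal L}\varphi\quad\text{if and only if}\quad\Delta\vdash\varphi .$$

The *cost* $\mathrm{cost}_{\mathcal L}(n)$ is the maximum, over formulas $\alpha$ of length at most $n$, of the least size of a presentation over $\mathrm{Pr}(\alpha)$.

Presentations exist, since by Diego's theorem there are finitely many $P$-formulas up to equivalence [1]. We do not require them to be computable from $P$ or to resemble the rules of $\mathcal L$.

Consider any translation $\alpha\mapsto(\Delta\to\alpha)$ in which $\Delta$ depends only on $\mathrm{Pr}(\alpha)$. It preserves and reflects provability exactly when each $\Delta$ is a presentation. Indeed, a $\mathrm{Pr}(\alpha)$-formula $\varphi$ is equivalent to $(\alpha\to\alpha)\to\varphi$, which has the same prime sub-formulas as $\alpha$.

For finite sets of formulas $B_1,\dots,B_s$, where $s\ge0$, put

$$\epsilon(B_1,\dots,B_s;\chi)=(B_1\to\chi)\to\dots\to(B_s\to\chi)\to\chi .$$

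**Lemma 1.** *If $q$ is the head of $\varphi$, then $\epsilon(B_1,\dots,B_s;q)\vdash\epsilon(B_1,\dots,B_s;\varphi)$.*

*Proof of lemma.* Let $\varphi=\Gamma\to q$. From $\Gamma$ and the formulas $B_i\to\varphi$ we obtain each $B_i\to q$, and hence $q$. Q.E.D.

We now develop the lower bound. At a world $w$ of a finite Kripke model, a formula has exactly one of three *statuses*:

- *true*, if it holds at $w$;
- *critical*, if it fails at $w$ and holds at every $v>w$;
- *deferred*, if it fails at some $v>w$.

A formula that fails at $w$ is critical at some $v\ge w$. A formula is critical at no more than one world of any chain. Finally, if $\Gamma\to q$ is critical at $w$, then so is $q$. For $\Gamma$ must hold and $q$ must fail at $w$ itself, and then both $\Gamma$ and $\Gamma\to q$ hold at every $v>w$.

Fix a finite set $\Delta$ of implicational formulas. The *implications of $\Delta$* are the distinct sub-formulas of its members that have the form $\gamma\to\delta$. We list them in a fixed order.

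**Definition 3 (Traces).** Let the letter $\chi$ be critical at $w$. Start a queue with $\chi$, and repeat the following until the queue is empty. Remove its first letter $q$. For each implication $\gamma\to\delta$ of $\Delta$ with head $q$, write down the status of $\gamma$ at $w$. If this status is critical, append the head of $\gamma$ to the queue, unless it has been queued before.

The word written is the *trace* $\mathrm{tr}(w,\chi)$. The set of all letters ever queued is $R(w,\chi)$.

Every letter of $R(w,\chi)$ is critical at $w$. The length of the trace is the number of implications of $\Delta$ with head in $R(w,\chi)$. For fixed $\chi$, the symbols already written determine which implication is examined next and when the procedure stops. Hence the trace determines $R(w,\chi)$, and no trace is a proper prefix of another.

**Lemma 2.** *Let $\chi$ be critical at worlds $w$ and $w'$ of two disjoint finite models of $\Delta$. Suppose that $\mathrm{tr}(w,\chi)=\mathrm{tr}(w',\chi)$, and let $R=R(w,\chi)$. Form a model from the worlds strictly above $w$ or $w'$, called upper worlds, and a new root $\rho$. Let a letter hold at $\rho$ exactly when it holds at all upper worlds and is not in $R$. Then $\Delta$ holds at $\rho$.*

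*Proof of lemma.* The valuation is monotone, and truth at upper worlds is unchanged. Call a formula *high* if it holds at all upper worlds. A formula that is not high fails at $\rho$. We prove by induction, for high sub-formulas $\theta=\Gamma\to q$ of members of $\Delta$, that

$$\theta\text{ fails at }\rho\quad\text{if and only if}\quad q\in R\text{ and }\theta\text{ fails at }w. \tag{1}$$

Since $\theta$ is high, it fails at $\rho$ exactly when $\Gamma$ holds and $q$ fails at $\rho$.

Suppose $q\notin R$. If $q$ is high, it holds at $\rho$, and so does $\theta$. Otherwise $q$ fails at an upper world. Since $\theta$ holds there, some member of $\Gamma$ fails there, and hence at $\rho$. Again $\theta$ holds at $\rho$.

Suppose $q\in R$. Then $q$ fails at $\rho$ and is critical at $w$. So $\theta$ fails at $\rho$ exactly when $\Gamma$ holds at $\rho$, and it fails at $w$ exactly when $\Gamma$ holds at $w$. Each $\gamma\in\Gamma$ is the antecedent of an implication of $\Delta$ with head $q$. Its status is therefore recorded in the trace, and is the same at $w$ and $w'$.

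- If it is true, then $\gamma$ is high and holds at $\rho$ by the induction hypothesis.
- If it is critical, then $\gamma$ is high, its head is in $R$, and it fails at $\rho$ by the induction hypothesis.
- If it is deferred, then $\gamma$ is not high and fails at $\rho$.

Thus $\gamma$ holds at $\rho$ exactly when it holds at $w$. This proves (1). The members of $\Delta$ are high and hold at $w$, so they hold at $\rho$. Q.E.D.

Let $H$ be a finite set of letters, and let $(F_\sigma)_{\sigma\in I}$ be a finite nonempty family of finite sets of implicational formulas. Take distinct letters $\chi_1,\dots,\chi_{k+1}$ that occur in none of these sets, and define

$$\begin{aligned}
\kappa_\sigma&=H\to\{(\chi_j\to\chi_{j+1})\to\chi_j:1\le j\le k\}\to\{\varphi\to\chi_{k+1}:\varphi\in F_\sigma\}\to\chi_1,\\
\lambda_{\sigma,\tau,j}&=H\to\{\varphi\to\chi_j:\varphi\in F_\sigma\cup F_\tau\}\to\chi_j .
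\end{aligned}$$

**Proposition 1.** *Suppose that $\Delta\nvdash\kappa_\sigma$ for all $\sigma$, and $\Delta\vdash\lambda_{\sigma,\tau,j}$ for all $\sigma\ne\tau$ and $j\le k$. Then $\Delta$ has at least $k\log_3|I|$ implications.*

*Proof of proposition.* For each $\sigma$, take a finite model in which $\Delta$ and the displayed premises of $\kappa_\sigma$ hold everywhere, and $\chi_1$ fails somewhere. Choose a world $w^\sigma_1$ at which $\chi_1$ is critical.

If $\chi_j$ is critical at $w^\sigma_j$ and $j\le k$, then $\chi_j\to\chi_{j+1}$ fails there. So $\chi_{j+1}$ is critical at some world $w^\sigma_{j+1}>w^\sigma_j$. We obtain a chain $w^\sigma_1<\dots<w^\sigma_{k+1}$, and every member of $F_\sigma$ fails at its last world.

Fix $j\le k$. We claim that the traces $\mathrm{tr}(w^\sigma_j,\chi_j)$ are pairwise distinct. If those of $\sigma\ne\tau$ agree, apply Lemma 2. The new root $\rho$ satisfies $\Delta$. It satisfies $H$, whose letters hold at all upper worlds and are not in $R$. Every $\varphi\in F_\sigma\cup F_\tau$ fails at an upper world, and hence at $\rho$. The letter $\chi_j$ fails at $\rho$ and nowhere else, so each $\varphi\to\chi_j$ holds at $\rho$. Thus $\lambda_{\sigma,\tau,j}$ fails at $\rho$, a contradiction.

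These traces therefore form a ternary prefix code with $|I|$ words. By Kraft's inequality and convexity, their average length is at least $\log_3|I|$.

Now fix $\sigma$ instead. The sets $R(w^\sigma_j,\chi_j)$ are pairwise disjoint, because a letter is critical at no more than one world of a chain. So the lengths of the $k$ traces of $\sigma$ add up to at most the number of implications of $\Delta$. Averaging over $\sigma$ gives the bound. Q.E.D.

To refute $\kappa_\sigma$ we use models with a *stem*, that is, a chain $1<\dots<k+1$ lying below all other worlds. Let $\chi_j$ fail exactly at $1,\dots,j$. Then $\chi_j\to\chi_{j+1}$ fails wherever $\chi_j$ does, as witnessed by the world $j+1$. Consequently:

$$\text{if }H\text{ holds at }1\text{ and every member of }F_\sigma\text{ fails at }k+1\text{, then }\kappa_\sigma\text{ fails at }1. \tag{2}$$

We turn to the logics of [4].

**Definition 4 (Schematic systems).** A *schematic system* has the usual $\to$-rules and, for each operator $\mathbf c(x_1,\dots,x_r)$, finitely many rules of the forms

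$$\frac{\begin{matrix}[\Phi_1]\\ \beta_1\end{matrix}\quad\cdots\quad\begin{matrix}[\Phi_s]\\ \beta_s\end{matrix}}{\mathbf c(\vec x)}
\qquad\qquad
\frac{\mathbf c(\vec x)\qquad\Psi\qquad\begin{matrix}[B_1]\\ \chi\end{matrix}\quad\cdots\quad\begin{matrix}[B_s]\\ \chi\end{matrix}}{\chi}$$

Here $s\ge0$, each $\beta_i$ is one of $x_1,\dots,x_r$, and $\Phi_i,\Psi,B_i$ are sets of these variables. The conclusion $\chi$ is arbitrary. Discharge may be multiple or vacuous, and there are no provisos. The system has the *sub-formula property* if every provable formula has a proof containing only its sub-formulas.

The schemata of [4] are the case in which each $B_i$ is a singleton and each operator has at most one elimination rule. The sub-formula property defined there implies ours.

**Definition 5 (Branching operators).** Let $E_{\mathbf c}$ consist of the sets $X\subseteq\{x_1,\dots,x_r\}$ such that, for every elimination rule of $\mathbf c$, if $\Psi\subseteq X$ then $B_i\subseteq X$ for some $i$. The operator $\mathbf c$ is *branching* if there are $X,Y\in E_{\mathbf c}$ with $X\cap Y\notin E_{\mathbf c}$.

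Thus $\lor$ is branching, while $\land$ and $\bot$ are not. An operator with a single elimination rule as in [4] is branching exactly when the rule discharges at least two different variables, and none of the discharged variables belongs to $\Psi$.

Call a finite Kripke model for the letters $P$ *admissible* if the following hold for each $\mathbf c(\vec A)\in P$ and each world $w$.

1. If the $\vec A$-instances of all the formulas $\Phi_i\to\beta_i$ of some introduction rule of $\mathbf c$ hold at $w$, then $\mathbf c(\vec A)$ holds at $w$.
2. If $\mathbf c(\vec A)$ holds at $w$, then $\{x_l:A_l\text{ holds at }w\}\in E_{\mathbf c}$.

**Lemma 3.** *Let $\mathcal L$ be given by a schematic system with the sub-formula property. A $P$-formula is provable in $\mathcal L$ if and only if it holds in all admissible models.*

*Proof of lemma.* A provable $P$-formula has a proof consisting of $P$-formulas. Each inference in it is sound in admissible models, by conditions 1 and 2.

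Conversely, suppose $\nvdash_{\mathcal L}\varphi$. Let $\Sigma$ consist of the sub-formulas of $\varphi$ and of the members of $P$. As worlds take the sets $W\subseteq\Sigma$ that, for some $\chi\in\Sigma$, are maximal with $W\nvdash_{\mathcal L}\chi$. Order them by inclusion, and let a prime formula hold at $W$ when it belongs to $W$.

Worlds are deductively closed within $\Sigma$. If $A\to B\in\Sigma\setminus W$, then $W\cup\{A\}$ does not derive $B$, so it extends to a world omitting $B$. By induction, truth agrees with membership throughout $\Sigma$, and $\varphi$ fails at some world.

If an instance of $\Phi_i\to\beta_i$ holds at $W$, the same extension argument shows that it is derivable from $W$. This gives condition 1. Suppose that $W$, maximal for $\chi$, contains $\mathbf c(\vec A)$ and the instance of $\Psi$, but the instance of no $B_i$. By maximality, adding any of the latter yields $\chi$. The elimination rule then gives $W\vdash_{\mathcal L}\chi$, which is impossible. This gives condition 2. Q.E.D.

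**Proposition 2.** *For $\mathcal L$ as in Lemma 3, $\mathrm{cost}_{\mathcal L}(n)=O(n^2)$. If no operator is branching, then $\mathrm{cost}_{\mathcal L}(n)=O(n)$.*

*Proof of proposition.* The first construction is that of [4, 13]. Let $P=\mathrm{Pr}(\alpha)$. Give each sub-formula $A$ of $\alpha$ a name $\langle A\rangle$, which is $A$ itself if $A$ is prime, and a fresh letter otherwise. When a rule is instantiated for $\mathbf c(\vec A)\in P$, a star denotes the replacement of each $x_l$ by $\langle A_l\rangle$.

Let $\Delta_0$ contain the two implications between $\langle A\to B\rangle$ and $\langle A\rangle\to\langle B\rangle$, for each sub-formula $A\to B$. Let it also contain, for each instantiated introduction rule,

$$(\Phi_1^*\to\beta_1^*)\to\dots\to(\Phi_s^*\to\beta_s^*)\to\mathbf c(\vec A).$$

The size of $\Delta_0$ is $O(n)$. For each instantiated elimination rule and each $q\in P$, add

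$$\mathbf c(\vec A)\to\Psi^*\to\epsilon(B_1^*,\dots,B_s^*;q). \tag{3}$$

The total size is $O(n^2)$. By Lemma 1, these axioms simulate every inference in a proof consisting of $P$-formulas. They hold in every admissible model when $\langle A\rangle$ is read as $A$. By Lemma 3, they form a presentation.

Suppose now that no operator is branching. Take a fresh letter $\mathsf f$ with axioms $\mathsf f\to q$ for $q\in P$, and replace the axioms (3) of each rule as follows.

- If no member of $E_{\mathbf c}$ contains $\Psi$, use $\mathbf c(\vec A)\to\Psi^*\to\mathsf f$.
- Otherwise there is a least member of $E_{\mathbf c}$ containing $\Psi$, and it contains some $B_i$. Use $\mathbf c(\vec A)\to\Psi^*\to b$ for each $b\in B_i^*$.

The new axioms have size $O(n)$ and imply (3). They hold in admissible models when $\mathsf f$ is false everywhere. So, together with $\Delta_0$, they form a presentation. Q.E.D.

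**Theorem 1.** *Let $\mathcal L$ be given by a schematic system with the sub-formula property. If some operator is branching, then $\mathrm{cost}_{\mathcal L}(n)=\Theta(n^2)$. Otherwise $\mathrm{cost}_{\mathcal L}(n)=O(n)$.*

*Proof of theorem.* Only the lower bound remains. Take $X,Y\in E_{\mathbf c}$ with $X\cap Y\notin E_{\mathbf c}$. Some elimination rule has $\Psi\subseteq X\cap Y$, while each of its discharged sets has a member outside $X\cap Y$.

Take $m$ disjoint copies $\vec x^{\,1},\dots,\vec x^{\,m}$ of the variables. Put $I=\{X,Y\}^m$ and

$$H=\{\mathbf c(\vec x^{\,i}):i\le m\}\cup\{x^i_l:i\le m,\ x_l\in X\cap Y\},\qquad F_\sigma=\{x^i_l:i\le m,\ x_l\notin\sigma_i\}.$$

If $\sigma_i\ne\tau_i$, then $F_\sigma\cup F_\tau$ contains every $x^i_l$ with $x_l\notin X\cap Y$. The chosen rule, applied to $\mathbf c(\vec x^{\,i})$, therefore proves $\lambda_{\sigma,\tau,j}$.

To refute $\kappa_\sigma$, use a model consisting of a stem alone. Let each $\mathbf c(\vec x^{\,i})$ hold everywhere. Let $x^i_l$ hold everywhere if $x_l\in\sigma_i$, and nowhere otherwise. This model is admissible, so $\nvdash_{\mathcal L}\kappa_\sigma$ by (2) and Lemma 3.

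All these formulas are $\mathrm{Pr}(\alpha)$-formulas for $\alpha=H\to\chi_1\to\dots\to\chi_{k+1}$, which has length $O(m+k)$. By Proposition 1, every presentation over $\mathrm{Pr}(\alpha)$ has at least $mk\log_3 2$ implications. Take $m=k=\Theta(n)$. Q.E.D.

**Corollary 1.** *Intuitionistic Propositional Logic has cost $\Theta(n^2)$, and its $\{\to,\land,\bot\}$-fragment has cost $O(n)$. The lower bound holds even if repeated sub-formulas of the axioms are counted only once.*

*Proof of corollary.* Both logics have schematic systems, which have the sub-formula property by normalization [9]. Proposition 1 counts distinct implications. Q.E.D.

## 3 Translating $\mathcal L$ into $\mathbf M_\to$ below the quadratic bound

If the axioms may depend on the whole formula, they can describe a search for its proof.

**Theorem 2.** *Let $\mathcal L$ be given by a schematic system with the sub-formula property. From a formula $\alpha$ of length $n$ one can compute, in polynomial time, an implicational formula $\alpha^\circ$ of length $O(n\log n)$ such that $\vdash_{\mathcal L}\alpha$ if and only if $\vdash\alpha^\circ$.*

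*Proof of theorem.* There are four steps.

**Clauses.** By Lemma 3, $\alpha$ is provable exactly when $\langle\alpha\rangle$ follows intuitionistically from $\Delta_0$ and the formulas

$$\mathbf c(\vec A)\to\Psi^*\to\bigvee_i\bigwedge B_i^*$$

for the instantiated elimination rules. These hypotheses have size $O(n)$. Name their sub-formulas in the usual way (compare [6, Proposition 3.4]), using a letter $\mathsf t$ for truth. This gives a set $K$ of $O(n)$ clauses of the forms

$$a\to b\to c,\qquad a\to b\lor c,\qquad(a\to b)\to c,$$

where $a,b,c$ are letters, not necessarily distinct.

Here $\bot$ is replaced by a letter $\mathsf f$, with clauses $\mathsf f\to\mathsf f\to q$ for all letters $q$ in use. This is harmless, since deleting the worlds that satisfy $\mathsf f$ preserves the clauses and keeps every world that refutes a letter. Thus $\vdash_{\mathcal L}\alpha$ exactly when $K$ and $\mathsf t$ entail $g_0=\langle\alpha\rangle$. We add to $K$ the consequences $\mathsf t\to\mathsf t\to\mathsf t$ and, for each clause $(a\to b)\to c$, the clause $b\to b\to c$.

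**A game.** A position $(C,g)$ consists of a set of letters containing $\mathsf t$ and a goal letter. Play starts at $(\{\mathsf t\},g_0)$. In each round, Prover chooses a clause and Refuter chooses an outcome.

| Clause | Requirement | Outcome 0 | Outcome 1 |
|---|---|---|---|
| $a\to b\to c$ | $a,b\in C$ | $(C\cup\{c\},g)$ | $(C\cup\{c\},g)$ |
| $a\to b\lor c$ | $a\in C$ | $(C\cup\{b\},g)$ | $(C\cup\{c\},g)$ |
| $(a\to b)\to c$ | none | $(C\cup\{a\},b)$ | $(C\cup\{c\},g)$ |

There are $N$ rounds, where $N=O(n)$ is the number of letters. Prover wins if all requirements were met and $g\in C$ at the end.

Suppose that a move meets its requirement and that, in both outcomes, the goal follows from $K$ and the current letters. Then the same is true before the move. So if Prover has a winning strategy, $K$ and $\mathsf t$ entail $g_0$.

For the converse, define *good* positions inductively. A position is good if $g\in C$, or if some move meets its requirement and both of its outcomes are good and strictly enlarge $C$. Prover wins from a good initial position, filling unused rounds with $\mathsf t\to\mathsf t\to\mathsf t$.

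Suppose the initial position is not good. As worlds take the sets $C$ that, for some $g$, are maximal such that $(C,g)$ is not good. Order them by inclusion, with truth of letters given by membership. By maximality, clauses of the first two forms hold.

Consider a clause $(a\to b)\to c$ and a world $C$, maximal for $g$, with $c\notin C$. Then $b\notin C$, by the added clause. If $a\in C$, then $a\to b$ fails at $C$. If $a\notin C$, then $(C\cup\{a\},b)$ is not good, since $(C\cup\{c\},g)$ is good. So $C\cup\{a\}$ extends to a world omitting $b$, and again $a\to b$ fails at $C$. We have a model of $K$ and $\mathsf t$, and some world of it omits $g_0$.

**A quantified Boolean formula.** Repeat clauses until their number is a power of two. Each round is then described by $O(\log n)$ existential bits and one universal bit.

The bits of round $s$ determine two required letters $u(s)$ and $v(s)$, padded with $\mathsf t$ if necessary. They also determine an added letter $\mathrm{add}(s)$, and possibly a new goal $\mathrm{new}(s)$. Put $\mathrm{add}(0)=\mathsf t$ and $\mathrm{new}(0)=g_0$. With indices in $\{0,\dots,N\}$, Prover has won exactly when both of the following hold:

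$$\begin{gathered}
\forall s\ge1\ \exists s_1,s_2<s\ \bigl(\mathrm{add}(s_1)=u(s)\ \land\ \mathrm{add}(s_2)=v(s)\bigr),\\
\exists s_3,s_4\ \bigl(\mathrm{new}(s_3)=\mathrm{add}(s_4)\ \land\ \forall s_5>s_3\ (\mathrm{new}(s_5)\text{ is undefined})\bigr).
\end{gathered}$$

Write the six indices in binary and quantify them after the bits of the play. The remaining test selects six of the $N+1$ rounds, consults a bounded number of tables with $O(n)$ entries, and makes comparisons. Every selected block and table entry has $O(\log n)$ bits. So we obtain a quantified Boolean formula $Q_1z_1\dots Q_rz_r\,D$, in which both $r$ and the size of the circuit $D$ are $O(n\log n)$. We may assume that $D$ consists of binary $\land$- and $\lor$-gates over literals.

**An implicational formula.** Take letters $z_i^0,z_i^1$ for the literals, a letter for each gate, and letters $h_0,\dots,h_{r-1}$. Let $h_r$ be the letter of the output gate. The *gate axioms* are $a\to b\to g$ for $g=a\land b$, and $a\to g$ and $b\to g$ for $g=a\lor b$. Add

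$$\begin{aligned}
&(z_i^0\to h_i)\to h_{i-1}\quad\text{and}\quad(z_i^1\to h_i)\to h_{i-1}&&\text{if }Q_i=\exists,\\
&(z_i^0\to h_i)\to(z_i^1\to h_i)\to h_{i-1}&&\text{if }Q_i=\forall.
\end{aligned}$$

Let $\alpha^\circ$ be the implication from all these axioms to $h_0$. Its length is $O(n\log n)$.

By downward induction, $h_i$ follows from the axioms and the literals of any assignment to $z_1,\dots,z_i$ that makes the remaining quantified formula true. So $\alpha^\circ$ is provable if the quantified formula is true.

If it is false, take as worlds the assignments to initial segments that make the remainder false, ordered by extension. A literal holds once it is assigned true, and gates are evaluated monotonically. For $i<r$, let $h_i$ hold at the assignments of length greater than $i$. Every world extends to a total assignment falsifying $D$, so $h_r$ holds nowhere.

A world refuting $h_{i-1}$ extends to a world of length $i-1$. Both extensions of the latter are worlds if $Q_i=\exists$, and at least one is if $Q_i=\forall$. These worlds refute $h_i$. Hence all axioms hold, while $h_0$ fails at the root. Q.E.D.

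## 4 Extending the bounds to many-valued propositional logics

A finitely many-valued logic is given by a finite set $V$ of values, a set $D\subseteq V$ of designated values, and a truth-table for each connective. We say that it *includes* $\mathbf M_\to$ if the theorems of $\mathbf M_\to$ are valid and $D$ is closed under modus ponens.

**Theorem 3.** *Every finitely many-valued logic that includes $\mathbf M_\to$ has cost $O(n)$.*

*Proof of theorem.* Write $\Rightarrow$ for the table of implication, and let $P=\mathrm{Pr}(\alpha)$. Take fresh letters $t_a$ and $v_{A,a}$, for $a\in V$ and sub-formulas $A$ of $\alpha$. Let $\epsilon_A(\chi)$ be the formula $\epsilon$ with cases $\{v_{A,a}\}$, $a\in V$, and conclusion $\chi$. The axioms are:

1. $t_d$ for $d\in D$, and both implications between $t_{a\Rightarrow b}$ and $t_a\to t_b$;
2. $v_{A_1,a_1}\to\dots\to v_{A_r,a_r}\to v_{A,\mathbf c(\vec a)}$ for each sub-formula $A=\mathbf c(\vec A)$, where $\mathbf c$ may be $\to$;
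3. $v_{B,a}\to B\to t_a$ and $v_{B,a}\to t_a\to B$ for $B\in P$;
4. $\epsilon_B(B)$ and $\epsilon_B(t_b)$ for $B\in P$ and $b\in V$.

Their size is $O(n)$.

Let $\varphi$ be a valid $P$-formula with head $B$. By $\epsilon_B(B)$ and Lemma 1, we may derive $\varphi$ by cases, assuming some $v_{B,b}$. Then $B$ is equivalent to $t_b$, so we have $\epsilon_x(B)$ for every propositional variable $x$ of $\alpha$. By further cases we may assume all the letters $v_{x,h(x)}$, for some valuation $h$. Axioms 2 and 3 make each $B'\in P$ equivalent to $t_{h(B')}$. Axioms 1 then make $\varphi$ equivalent to $t_{h(\varphi)}$, which is an axiom.

Conversely, suppose $h(\varphi)\notin D$. As worlds take the sets $W$ with $D\subseteq W\subseteq V$ that are closed under modus ponens, ordered by inclusion. The axioms of $\mathbf M_\to$ show, as in the deduction theorem, that $\{b:a\Rightarrow b\in W\}$ is a world containing $W$ and $a$. Hence $a\Rightarrow b\in W$ exactly when every world above $W$ that contains $a$ contains $b$.

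Let $t_a$ hold at $W$ when $a\in W$, and let $B\in P$ hold when $h(B)\in W$. Let $v_{A,a}$ hold everywhere if $h(A)=a$, and nowhere otherwise. All axioms hold, and $\varphi$ fails at the world $D$. Q.E.D.

With infinitely many values the cost can exceed the quadratic bound. The implicational Gödel–Dummett logic $\mathbf G_\to$ [2] has values in $[0,1]$, with $1$ designated. The value of $a\Rightarrow b$ is $1$ if $a\le b$, and $b$ otherwise. Its theorems hold in all finite linear Kripke models.

**Theorem 4.** *The cost of $\mathbf G_\to$ is $\Theta(n^2\log n)$.*

*Proof of theorem.* For the lower bound, let $I$ be the set of linear orders of $m$ letters. Put $H=\varnothing$ and $F_\sigma=\{x\to y:x\text{ strictly precedes }y\text{ in }\sigma\}$.

For $\sigma\ne\tau$, the set $F_\sigma\cup F_\tau$ contains some $x\to y$ together with $y\to x$. One of these has value $1$ under each valuation, so $\lambda_{\sigma,\tau,j}$ is valid. To refute $\kappa_\sigma$, continue a stem by a chain along which the letters become true one at a time, in the order $\sigma$, and apply (2). Proposition 1 gives $k\log_3(m!)$ implications. Take $m=k=\Theta(n)$.

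For the upper bound, let $\ell=\lceil\log_2(n+1)\rceil$. Give each $x\in P$ an $\ell$-bit *rank*, represented by fresh letters $z^0_{x,i},z^1_{x,i}$. Take the axioms

$$\epsilon(\{z^0_{x,i}\},\{z^1_{x,i}\};q)\qquad(x,q\in P,\ i\le\ell).$$

For each pair $x,y$, add the gate axioms of a circuit of size $O(\ell)$ that compares their ranks. Its outputs are $\mathrm{le}_{x,y}$, for $\mathrm{rank}(x)\le\mathrm{rank}(y)$, and $\mathrm{gt}_{x,y}$, for the opposite case. Finally add

$$\mathrm{le}_{x,y}\to x\to y,\qquad \mathrm{gt}_{x,y}\to(x\to y)\to y .$$

The total size is $O(n^2\log n)$.

To derive a valid $P$-formula, we may assume by Lemma 1 that all ranks are given. Put $h(x)=\mathrm{rank}(x)/2^\ell$. Now $x\to y$ is derivable if $h(x)\le h(y)$, and is equivalent to $y$ otherwise. By induction, a $P$-formula $\psi$ is derivable if $h(\psi)=1$, and is otherwise equivalent to a letter of value $h(\psi)$. Thus valid formulas are derivable.

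Conversely, let a valuation refute $\varphi$. Choose ranks ordered exactly as the values of the letters, and give the rank and gate letters the corresponding values $0$ and $1$. Every axiom takes the value $1$, so $\varphi$ is not derivable. Q.E.D.

## 5 Extending the lower bound to intuitionistic modal logics

Let $\mathcal L_0$ be Intuitionistic Logic with necessitation and the schemata

$$\Box(A\to B)\to\Box A\to\Box B,\qquad\Box(A\to B)\to\Diamond A\to\Diamond B,\qquad\Diamond(A\lor B)\to\Diamond A\lor\Diamond B .$$

This is the logic $\mathsf{CK}\oplus\mathsf C_\Diamond$ of [3]. It is contained in IK, which is contained in IS4.

We need one fact about IK and IS4, a special case of their soundness theorems [12]. Take a poset $W$, a set $U$ with a relation $\lhd$, and a valuation on $W\times U$ that is monotone in $W$. Interpret the propositional connectives intuitionistically in the first coordinate. Interpret $\Box$ and $\Diamond$ by universal and existential quantification over $\lhd$-successors in the second. Every such model validates IK, and it validates IS4 if $\lhd$ is reflexive and transitive.

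**Theorem 5.** *If $\mathcal L_0\subseteq\mathcal L\subseteq\mathrm{IS4}$, then $\mathrm{cost}_{\mathcal L}(n)\ge2^{\Omega(\sqrt n)}$. If $\mathcal L_0\subseteq\mathcal L\subseteq\mathrm{IK}$, then $\mathrm{cost}_{\mathcal L}(n)\ge2^{\Omega(n)}$.*

*Proof of theorem.* For $1\le i\le m$ and $e\in\{0,1\}$, take letters $a_i^e,p_i,y^e,z$, and define

$$\begin{aligned}
T_m&=y^0\lor y^1,&T_{i-1}&=\Diamond a_i^0\land\Diamond a_i^1\land\Box(a_i^0\lor a_i^1\to T_i),\\
N^e_m&=y^e\to z,&N^e_{i-1}&=\Box(p_i\to N^e_i).
\end{aligned}$$

Put $J_i^e=\Box^i(a_i^e\to p_i)$ and, for $x\in\{0,1\}^m$,

$$\varphi_{x,e}=J_1^{x_1}\to\dots\to J_m^{x_m}\to N_0^e\to\Diamond^m z .$$

Let $I$ be the set of functions $\sigma:\{0,1\}^m\to\{0,1\}$. Put $k=1$, $H=\{T_0\}$ and $F_\sigma=\{\varphi_{x,\sigma(x)}:x\in\{0,1\}^m\}$.

We first prove $T_0\to\varphi_{x,0}\lor\varphi_{x,1}$ in $\mathcal L_0$. Fix $x$, and put $S_m^e=y^e$ and $S^e_{i-1}=\Diamond(a_i^{x_i}\land S_i^e)$. In $\mathcal L_0$, the operator $\Diamond$ is monotone and $\Diamond A\land\Box B\to\Diamond(A\land B)$ is provable. Downward induction on $i$ therefore gives

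$$T_i\to S_i^0\lor S_i^1,\qquad S_i^e\land N_i^e\land\bigwedge_{l>i}\Box^{\,l-i}(a_l^{x_l}\to p_l)\to\Diamond^{m-i}z .$$

The first induction also uses distribution of $\Diamond$ over $\lor$. The case $i=0$ proves the claim. If $\sigma\ne\tau$, then $F_\sigma\cup F_\tau$ contains both $\varphi_{x,0}$ and $\varphi_{x,1}$ for some $x$. So $\lambda_{\sigma,\tau,1}$ is provable.

Next we refute $\kappa_\sigma$. Let $U$ be the binary words of length at most $m$, and let $\lhd$ be the reflexive prefix order. Let $W$ consist of a stem and one maximal world $v_x$ for each $x\in\{0,1\}^m$. The letters $\chi_j$ depend only on the first coordinate, as in (2). The other letters are interpreted as follows:

- $a_i^e$ holds at $(w,u)$ when $u$ has length $i$ and ends in $e$;
- $y^e$ holds at $(w,u)$ when $u$ has length $m$ and $e\ne\sigma(u)$;
- $p_i$ holds at $(w,u)$ when $w$ is some $v_x$, and $u$ has length $i$ and ends in $x_i$;
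- $z$ holds nowhere.

Then $T_i$ holds at all pairs whose word has length $i$. At $v_x$ and the empty word, every $J_i^{x_i}$ holds. The only path from the empty word through $p_1,\dots,p_m$ ends at $x$, where $y^{\sigma(x)}$ fails. So $N_0^{\sigma(x)}$ holds there too, and $\varphi_{x,\sigma(x)}$ fails. By (2), applied at the empty word, $\kappa_\sigma$ is not a theorem of IS4.

Proposition 1 gives $2^m\log_32$ implications. All the prime formulas involved are sub-formulas of a single formula of length $O(m^2)$. This proves the first bound.

For the second, drop the subscripts from the letters $a_i^e$ and $p_i$. The derivations remain correct. In the model, let $\lhd$ be extension by one symbol, and let $a^e$ and $p$ hold wherever some $a_i^e$ and some $p_i$, respectively, held. The same verification refutes $\kappa_\sigma$ in IK. Now $J_i^e$ is a sub-formula of $J_m^e$, so a formula of length $O(m)$ contains all the prime formulas involved. Q.E.D.

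## 6 Conclusion

For schematic systems with the sub-formula property, the elimination rules decide whether presentations can be linear or must be quadratic. A branching operator needs a number of implications proportional to the number of pairs of a major premise and a conclusion, whatever fresh letters are used. The method of implicational axioms extends with linear cost to finitely many-valued logics that include $\mathbf M_\to$. It cannot be extended, by presentations of polynomial size, to IK or IS4.

The lower bounds concern presentations, and Theorem 2 shows that the quadratic one fails for arbitrary translations. Some restriction is unavoidable in an unconditional lower bound for the schematic systems, short of separating P from PSPACE. If these classes were equal, a polynomial-time translation could decide its input and return a formula of constant length.

### 6.1 Further investigation

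We do not know whether the factor $\log n$ in Theorem 2 can be removed. We have not proved upper bounds matching Theorem 5, and its countermodels do not cover intuitionistic S5.
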